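# Hybrid Split and Federated Learning: A Short Proof of a Corrected Convergence Bound for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract—** Hybrid split and federated learning (HSFL) averages the models of $K$ out of $N$ users (UEs), with $N_S$ UEs assigned to sequential split training. Liu, Deng and Mahmoodi stated an $O(1/T)$ bound for HSFL under smooth, strongly convex losses, bounded gradient moments and uniform UE selection. That statement is false in its full generality, so we prove a corrected one under the same conditions and with the same learning rate. For $N_S\le1$, we obtain the published bound with a smaller constant. For $N_S\ge2$, a fixed serving order can prevent convergence to the optimum. If the split UEs and their order are drawn uniformly at random in each round, we obtain an $O(1/T)$ bound for every $N_S$. This implies the published bound in an explicit range, which includes $N_S(N_S-1)\le N$ with $K\le4N/5$. The proof consists of an estimate for one gradient step and an induction.

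**Index Terms—** Convergence analysis, federated learning (FL), split learning (SL), sampling without replacement, user (UE) selection.

## I. INTRODUCTION

Distributed learning lets wireless users (UEs) train a common model with a base station (BS) while keeping their data local. The UEs work in parallel in federated learning (FL), and one after another in split learning (SL). Liu, Deng and Mahmoodi [1] combined both modes in hybrid split and federated learning (HSFL). Their main theorem [1, Theorem 1] bounds the expected loss after $T$ rounds when the UEs hold heterogeneous data.

The argument in [1] adapts the analysis of federated averaging in [2]. It introduces an auxiliary model sequence and controls two nested three-term decompositions through three lemmas. In [3], a one-round bound was given for HSFL with full participation and a randomized serving order. The authors in [4] analyzed purely sequential training in random order, using a learning rate scaled down by the length of the sequence. Neither result is the bound claimed in [1].

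Our tools come from the study of stochastic gradient descent (SGD). The induction for a learning rate of order $1/t$ is classical [2], [5], and our case $N_S\le1$ is the usual minibatch SGD argument (see, e.g., [6]). For sampling without replacement, conditioning on the unused indices was employed in [7], a step-by-step analysis based on coupling was given in [8], and the variance of sampled gradients at the optimum was used in [9]. Our first counterexample is an instance of the objective inconsistency identified in [10].

Motivated by these works, we track the distance to the optimum through each gradient step of HSFL. The first step of a round already reaches the accuracy required at the end of that round. Later steps preserve it, and so does averaging. Hence no auxiliary model sequence is needed. For smooth, strongly convex losses, bounded gradient moments and uniform selection, the results are as follows.

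1) For $N_S\le1$, we prove the bound of [1] with a smaller constant.

2) With uniformly random training roles and serving order, we prove a bound of the same form for every $N_S$. It implies the bound of [1] whenever the sampling coefficient $c$ in that bound, defined in (6), is at least $1/2$.

3) We show that [1, Theorem 1] cannot be proved as stated. A fixed order can bias the algorithm when $N_S\ge2$, and the published constant can be too small even with random roles and order.

Section II describes the algorithm, Section III states the convergence result, Section IV states the counterexamples, and Section V concludes. The main proofs are in the appendices.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Problem Formulation

There are $N\ge2$ UEs with differentiable local losses $L_n$ on a Euclidean space and equal weights $p_n=1/N$. The BS seeks the minimizer $\omega^*$ of $L=\sum_np_nL_n$. In round $t$, UE $n$ uses a random sample $\xi_t^n$ to evaluate a stochastic gradient $g_n(\cdot,\xi_t^n)$.

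### B. HSFL Learning Procedure

The *schedule* of round $t$ consists of a set $\mathcal K_t$ of $K$ selected UEs and an ordered *split list* of at most $N_S$ distinct UEs.

*1) Federated and Split Training:* Each selected UE $n$ has a *chain*. If $n$ is on the split list, its chain is the initial segment of the list ending at $n$. Otherwise, $n$ performs federated training and its chain is $(n)$. A UE $n$ with chain $(n_1,\dots,n_d)$ uploads $\omega_{t+1}^n=y_d$, where

$$
y_0=\omega_t,\qquad y_j=y_{j-1}-\eta_t\,g_{n_j}(y_{j-1},\xi_t^{n_j}).\tag{1}
$$

*2) Model Aggregation:* The new global model is

$$
\omega_{t+1}=\frac1K\sum_{n\in\mathcal K_t}\omega_{t+1}^n.\tag{2}
$$

These are the updates (9)–(14) of [1]. We use the descent sign of its equation (14), and restore the factor $\eta_t$ omitted from the evaluation points below its equation (10).

### C. UE Selection

The relation between selection and the split list in [1] admits three readings, which coincide when $K=N$. We cover all three.

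- **(C1)** The list consists of $N_S$ of the $K$ selected UEs.
- **(C2)** The list consists of $N_S$ of all $N$ UEs and is chosen independently of $\mathcal K_t$.
- **(C3)** The list is chosen as in (C2), and the unselected UEs are then deleted from it.

## III. CONVERGENCE ANALYSIS

### A. Preliminaries

Define

$$
L^*=L(\omega^*),\qquad \Phi=L^*-\sum_np_n\min L_n\ge0,\qquad \Delta_t=\mathbb E\|\omega_t-\omega^*\|^2,\tag{3}
$$

and suppose $\Delta_1<\infty$. In defining $\Phi$, [1] speaks of the minimum local loss but writes $L_n(\omega^*)$, which would make $\Phi$ identically zero. We use the minimum, as in [2].

### B. Assumptions

**Assumption 1.** Each $L_n$ is $\ell$-smooth: $L_n(\upsilon)\le L_n(\omega)+\langle\nabla L_n(\omega),\upsilon-\omega\rangle+\frac\ell2\|\upsilon-\omega\|^2$ for all $\upsilon,\omega$.

**Assumption 2.** Each $L_n$ is $\mu$-strongly convex: the reverse inequality holds with $\mu>0$ in place of $\ell$.

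**Assumption 3.** The samples of a round are mutually independent, and independent of the past and the current schedule. They satisfy $\mathbb E\,g_n(\omega,\xi_t^n)=\nabla L_n(\omega)$ for every $\omega$. Conditionally on the current schedule, a gradient $g$ computed by UE $n$ at a point $y$ satisfies $\mathbb E\|g-\nabla L_n(y)\|^2\le\delta_n^2$.

**Assumption 4.** Conditionally on the current schedule, every computed gradient satisfies $\mathbb E\|g\|^2\le G^2$.

**Assumption 5.** The set $\mathcal K_t$ is a uniformly random $K$-subset of the UEs, independent of the past.

These are the assumptions of [1], with the unbiasedness and independence used in its appendix made explicit. As in [2], Assumption 4 concerns the points visited by the algorithm. On the whole space it would contradict Assumption 2 [11].

The next assumption is not in [1], and we use it only where stated.

**Assumption 6.** Each schedule is independent of the past, and its distribution is invariant under relabeling the UEs.

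Under any of (C1)–(C3), this holds if the members and the order of the split list are drawn uniformly at random in each round.

### C. Convergence Result

We take $\kappa=\ell/\mu\ge1$, $\iota=4\kappa$ and $\eta_t=2/(\mu(t+\iota))$, as in [1]. We seek a constant $U$ such that

$$
\mathbb E[L(\omega_T)]-L^*\le\frac{\kappa}{\iota+T-1}\left(\frac{2U}{\mu}+\frac{\mu\iota}{2}\Delta_1\right)\quad\text{for all }T\ge1.\tag{4}
$$

The *published bound* [1, Theorem 1] asserts that Assumptions 1–5 imply (4) with $U=W$, where

$$
W=\sum_np_n^2\delta_n^2+6\ell\Phi+8\eta_t^2G^2\left(1-\frac{N_S(N_S-1)}{2N}\right)+cG^2,\tag{5}
$$

$$
c=\frac{N-K}{K(N-1)}\bigl(4N-2N_S(N_S-1)\bigr).\tag{6}
$$

The index $t$ in (5) is unspecified in [1]. Our statements about $W$ hold for any choice of it.

**Theorem 1.** *Let Assumptions 1–5 hold.*

*(a) If $N_S\le1$, then (4) holds with*

$$
U=U_1:=\sum_np_n^2\delta_n^2+\frac{N-K}{K(N-1)}G^2.
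$$

*(b) If Assumption 6 also holds and $1\le N_S\le N$, then (4) holds with*

$$
U=U_2:=6\ell\Phi+\frac{9+\beta}{27}G^2,\qquad\beta=\frac{(N_S-1)^3}{(N-N_S+1)(N-1)}.
$$

*Proof.* See Appendix A. ∎

**Corollary 1.** *Under Assumptions 1–5, the published bound holds if $N_S\le1$. It also holds if Assumption 6 is satisfied and $c\ge1/2$.*

*Proof.* If $N_S\le1$, then $U_1\le W$ term by term. Otherwise put $k=N_S-1$. Since $c>0$, the integer $k(k+1)/2$ is at most $N-1$. Thus the third term of (5) is nonnegative, $N-1\ge k^2/2$, and $N-k\ge k(k-1)/2+1\ge k$. Hence $\beta\le2$ and $U_2\le6\ell\Phi+\frac{11}{27}G^2\le W$. ∎

The condition $c\ge1/2$ holds whenever $N_S(N_S-1)\le N$ and $K\le4N/5$. For the network size $N=100$, $K=10$ with five split UEs, used in the experiments of [1], we have $c=360/11$.

## IV. LIMITS OF THE PUBLISHED BOUND

Neither Assumption 6 nor the condition on $c$ can simply be deleted from Corollary 1.

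**Proposition 1.** *In each case below, the published bound fails for some one-dimensional quadratic losses satisfying Assumptions 1–5.*

*(i) $N_S\ge2$ (and $K\ge2$ under (C3)), and the split list is filled in increasing order of UE index, starting from the smallest eligible one. Here $\mathbb E[L(\omega_T)]$ does not even converge to $L^*$.*

*(ii) $N_S(N_S-1)>2N$, even under Assumption 6.*

*(iii) $N=K=21$ and $N_S=7$, even under Assumption 6 and with $W>0$.*

*Proof.* See Appendix B. ∎

Consequently, for $K\ge2$, Assumptions 1–5 alone imply the published bound if and only if $N_S\le1$.

Under Assumption 6, the remaining parameters are those with $N_S\ge2$, $N_S(N_S-1)\le2N$ and $c<1/2$. Theorem 1(b) applies to them, and case (iii) shows that the constant $W$ can fail there. We do not determine for which of them $W$ is valid.

## V. CONCLUSION

We gave a short proof of an $O(1/T)$ bound for HSFL under Assumptions 1–5, with random roles and order added when $N_S\ge2$. It recovers the bound of [1] in the cases of Corollary 1, while the unrestricted statement is false. Since $U_2$ does not decrease with $N_S$, our bound does not establish the speedup from additional split UEs that [1] inferred from (5). The counterexamples concern that theorem only, and not the experimental findings of [1].

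## APPENDIX A: PROOF OF THEOREM 1

We use two elementary facts. First, if $f$ is $\ell$-smooth and has a minimum, taking $\upsilon=\omega-\nabla f(\omega)/\ell$ in the smoothness inequality gives

$$
\|\nabla f(\omega)\|^2\le2\ell\,(f(\omega)-\min f).\tag{7}
$$

Second, let $z_1,\dots,z_N$ be fixed vectors with mean $\bar z$, and let $S$ be a uniformly random $m$-subset of the indices. Then

$$
\mathbb E\Bigl\|\frac1m\sum_{n\in S}z_n\Bigr\|^2=(1-q_m)\|\bar z\|^2+\frac{q_m}N\sum_n\|z_n\|^2,\qquad q_m=\frac{N-m}{m(N-1)}.\tag{8}
$$

This follows by expanding the square, since $S$ contains a given index with probability $\frac mN$ and a given pair with probability $\frac{m(m-1)}{N(N-1)}$.

Fix a round $t$, and write $\eta=\eta_t\le1/(2\ell)$ and $D(y)=\mathbb E\|y-\omega^*\|^2$.

In case (a), set $\lambda=1$ and regard the whole round $\omega_t\to\omega_{t+1}$ as one *step*.

In case (b), set $\lambda=2$. Pick a member of $\mathcal K_t$ uniformly at random, and condition on the length $d\le N_S$ of its chain. By Assumption 6, this chain $(n_1,\dots,n_d)$ is a uniformly random tuple of distinct UEs, independent of $\omega_t$, and $D(y_0)=\Delta_t$. The *steps* are the updates $y_k\to y_{k+1}$ in (1).

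**Lemma 1.** *Every step $y\to y^+$ satisfies*

$$
D(y^+)\le(1-\lambda\mu\eta)D(y)+(2\lambda-1)\eta^2U_\lambda.\tag{9}
$$

*Proof.* Writing $y^+=y-\eta g$, we have

$$
D(y^+)=D(y)-2\eta\,\mathbb E\langle g,y-\omega^*\rangle+\eta^2\,\mathbb E\|g\|^2.\tag{10}
$$

*Case (a).* Here $g$ is the average over $\mathcal K_t$ of the vectors $z_n=g_n(y,\xi_t^n)$, which are independent of $\mathcal K_t$. Given $y$, they are mutually independent with means $\nabla L_n(y)$. Put $e=\mathbb E[L(y)]-L^*\ge0$. Strong convexity gives

$$
\mathbb E\langle g,y-\omega^*\rangle\ge e+\tfrac\mu2D(y),
$$

while (8) and (7) give

$$
\mathbb E\|g\|^2\le\mathbb E\|\nabla L(y)\|^2+\sum_np_n^2\delta_n^2+q_KG^2\le2\ell e+U_1.
$$

Substituting in (10), the coefficient of $e$ is $-2\eta(1-\ell\eta)\le0$, and (9) follows.

*Case (b).* Let $y=y_k$ and $n=n_{k+1}$, where $0\le k\le N_S-1$. The vectors $h_i=\nabla L_i(\omega^*)$ sum to zero, and $\zeta^2:=\frac1N\sum_i\|h_i\|^2\le2\ell\Phi$ by (7). Strong convexity gives $\langle\nabla L_n(y)-h_n,y-\omega^*\rangle\ge\mu\|y-\omega^*\|^2$, so

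$$
\mathbb E\langle g,y-\omega^*\rangle\ge\mu D(y)+\mathbb E\langle h_n,y-\omega^*\rangle.
$$

Since $n$ is uniform and independent of $\omega_t$, we have $\mathbb E\langle h_n,\omega_t-\omega^*\rangle=0$. Given $\omega_t$ and the first $k$ steps, $n$ is uniform on the $N-k$ unused UEs. Let $\bar h$ be the average of $h_i$ over those UEs. Then

$$
\mathbb E\langle h_n,y-\omega^*\rangle=\mathbb E\langle h_n,y-\omega_t\rangle=\mathbb E\langle\bar h,y-\omega_t\rangle\ge-\eta\sqrt\beta\,G\zeta.
$$

The last step is the Cauchy–Schwarz inequality, because (8) and Assumption 4 give

$$
\mathbb E\|\bar h\|^2=\frac{k\zeta^2}{(N-k)(N-1)},\qquad\mathbb E\|y-\omega_t\|^2\le k^2\eta^2G^2.
$$

Thus (10) yields $D(y^+)\le(1-2\mu\eta)D(y)+\eta^2(G^2+2\sqrt\beta\,G\zeta)$. Finally,

$$
G^2+2\sqrt\beta\,G\zeta\le G^2+\beta G^2/9+9\zeta^2\le3U_2.\qquad∎
$$

Now put $v=4U_\lambda/\mu^2+\iota\Delta_1$. We show by induction that $\Delta_t\le v/(t+\iota-1)$, which is clear for $t=1$. Let $\tau=t+\iota\ge5$, so that $\mu\eta=2/\tau$ and $\eta^2U_\lambda\le v/\tau^2$. By (9),

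$$
D(y)\le\frac v{\tau-1}\quad\Longrightarrow\quad D(y^+)\le\frac{(\tau-2\lambda)v+(2\lambda-1)v}{\tau(\tau-1)}=\frac v\tau.\tag{11}
$$

In case (a), this is the induction step. In case (b), (11) applies to every step of the chain in turn, since $v/\tau\le v/(\tau-1)$. Hence $D(y_d)\le v/\tau$ for every possible $d$. Averaging over $d$ and using convexity in (2), we get

$$
\Delta_{t+1}\le\mathbb E\Bigl[\frac1K\sum_{n\in\mathcal K_t}\|\omega_{t+1}^n-\omega^*\|^2\Bigr]\le\frac v\tau.
$$

In both cases, smoothness gives $\mathbb E[L(\omega_T)]-L^*\le\frac\ell2\Delta_T\le\frac{\ell v}{2(\iota+T-1)}$, which is (4). ∎

## APPENDIX B: PROOF OF PROPOSITION 1

All three examples have $\ell=\mu=1$, $\eta_t=2/(t+4)$ and $L(\omega)-L^*=\frac12(\omega-\omega^*)^2$. The published bound then reads

$$
(T+3)\Delta_T\le4W+4\Delta_1.\tag{12}
$$

*Case (i).* Take $L_1(\omega)=\frac12(\omega-1)^2$ and $L_n(\omega)=\frac12\omega^2$ for $n\ge2$, with exact gradients and $\omega_1=0$. Then $\omega^*=1/N$. All models remain in $[0,1]$, so $G=1$ is admissible.

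Among the chains of the $K$ selected UEs, let $X$ be the number that contain UE 1, and let $Y$ be the total length of all $K$ chains. The pair $(X,Y)$ is independent of $\omega_t$, and its distribution does not depend on $t$. From (1) and (2),

$$
\mathbb E\omega_{t+1}-\mathbb E\omega_t=\frac{\eta_t}K\bigl(\mathbb EX-\mathbb EY\,\mathbb E\omega_t\bigr)+O(\eta_t^2).\tag{13}
$$

With $s=N_S$ and $r=(K-1)/(N-1)$, counting gives the following values.

| | $N\,\mathbb EX$ | $\mathbb EY$ |
|---|---|---|
| (C1) | $K+K(s-1)$ | $K+s(s-1)/2$ |
| (C2) | $K+K(s-1)$ | $K+Ks(s-1)/(2N)$ |
| (C3) | $K+rK(s-1)$ | $K+rKs(s-1)/(2N)$ |

In each row $N\,\mathbb EX>\mathbb EY$, because $2\le s\le N$, with $s\le K$ under (C1) and $r>0$ under (C3). If $\Delta_t\to0$, then $\mathbb E\omega_t\to1/N$, so (13) eventually exceeds a fixed positive multiple of $\eta_t$. As $\sum_t\eta_t=\infty$, this contradicts $\omega_t\le1$. Therefore $\Delta_t\not\to0$.

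*Case (ii).* Take $L_n(\omega)=\frac12\omega^2$ for all $n$, with exact gradients and $\omega_1=1$. Then $\Phi=0$, and $\delta_n=0$, $G=1$ are admissible under any schedule. By (5), $W<0$, so (12) fails at $T=1$. It also fails at any prescribed $T$ if the upper bound $G$ is taken large enough.

*Case (iii).* Take $L_n(\omega)=\frac12\omega^2$, $g_n(\omega,\xi)=\omega+\xi$ with independent uniform signs $\xi=\pm1$, and $\omega_1=0$. All models remain in $[-1,1]$, so $G=2$ and $\delta_n=1$ are admissible. Since $\Phi=0$ and $N_S(N_S-1)=2N$, we have $W=1/21$.

The chains have mean length $(14+28)/21=2$. Each of the 14 federated samples enters one chain, and the seven split samples enter $7,6,\dots,1$ chains. The squares of these multiplicities sum to $154$, and $154/21^2=22/63$. Hence

$$
\Delta_{t+1}=\bigl(1-4\eta_t+O(\eta_t^2)\bigr)\Delta_t+\tfrac{22}{63}\eta_t^2+O(\eta_t^3).
$$

If (12) held, then $u_t:=(t+3)\Delta_t\le4/21$ for all $t$, and so

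$$
u_{t+1}-u_t=-\frac{7u_t}{t+3}+\frac{88}{63(t+4)}+O(t^{-2})\ge\frac4{63(t+4)}-O(t^{-2}).
$$

Summing gives $u_t\to\infty$, a contradiction. ∎
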